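\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MMS}{\mathrm{MMS}}

\title{A Short Proof of a Tight Maximin Share Guarantee\\ for Divisible Goods with Separable Non-Linear Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents who share homogeneous divisible goods.
An agent's value for a good is an arbitrary non-decreasing function of the amount she holds, and values add up across goods.
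Aziz, He, Lu and Zhou proved that every agent can be given a $\frac{1}{2n-1}$ fraction of her maximin share (MMS), and that no fraction above $\frac1n$ can be guaranteed.
We give a short proof of their guarantee, using one sweep of a moving knife and one application of the pigeonhole principle.
The proof yields the optimal ratio $\frac1n$ for every~$n$.
In particular, it confirms their conjecture that $\frac1n$-MMS allocations exist for one-breakpoint piecewise-constant valuations.
\end{abstract}

\section{Introduction}

Half of a divisible resource is not always worth half as much as the whole.
A program may fail to run below a certain amount of memory and gain nothing from any memory beyond that amount.
Under such valuations, dividing every resource equally can leave everyone with nothing of use.
A natural benchmark for fairness is then the \emph{maximin share (MMS)} of \citet{Budish11}: the value an agent can secure by forming $n$ bundles and being the last to choose one.

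\citet{AzizHeLu26} studied this benchmark for homogeneous divisible goods, with valuations that are non-decreasing in the amount of each good and additive across goods.
Their main theorem states that a $\frac{1}{2n-1}$-MMS allocation can always be found.
They also showed that no ratio above $\frac1n$ is possible, already for \emph{one-breakpoint piecewise-constant} valuations, under which a good is worthless below a threshold and has its full value from the threshold on.
For this class they reached $\frac1n$ when $n \le 3$, and conjectured that it can be reached for all~$n$.

Their general algorithm treats large and small goods in separate phases, and its analysis uses three lemmas to follow the maximin shares through a sequence of reduced instances.
Their results for two and three agents need two further algorithms and a longer case analysis.

\emph{Is there one simple argument behind all of these guarantees?}

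\subsection{Our Contributions}

We show that there is, and that it gives the optimal ratio.
In Theorem~\ref{thm:main}, we find a $\frac1n$-MMS allocation for any $n$ agents whose valuations are non-decreasing in each good and additive across goods.
Since $\frac1n \ge \frac1{2n-1}$, this proves the guarantee of \citet[Theorem~3.4]{AzizHeLu26} under the same assumptions, by a different algorithm.
It also covers their guarantees for two and three agents and settles their conjecture.
Like their theorem, ours makes no claim about running time.

The idea is to put the goods side by side on a line and to draw each agent's MMS partition on that line.
A knife moves from left to right, and an interval is cut off as soon as some waiting agent values it at $\frac1n$ of her maximin share or more.
If an agent is never served, then at most $n-1$ cuts were made, so one of her $n$ bundles contains no cut.
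That bundle falls into at most $n$ parts, none of which was enough for her.
It is therefore worth less than her maximin share, which is impossible.

The full proof is hardly longer than this outline and relies on no earlier result.
It does not distinguish large goods from small ones, and it never considers the maximin share of a reduced instance.

\subsection{Related Work}

Apart from the paper of \citet{AzizHeLu26}, the closest works are those that supply our two ingredients.
The algorithm is a discrete version of the moving-knife procedure of \citet{DubinsSp61}.
Procedures of this kind have been used for indivisible goods on a path or a tree~\citep{BouveretCeEl17,BeiIgLu22}.
In particular, \citet{BeiIgLu22} obtained connected $\frac1n$-MMS allocations on a path for additive valuations.
The pigeonhole step comes from the proof that, for indivisible goods, envy-freeness up to one good implies $\frac1n$-MMS; see \citet{AmanatidisBiMa18} for additive valuations and \citet[Proposition~1.7]{FeigeFi26} for subadditive ones.
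There, one sets aside one good from each other agent's bundle and considers an MMS bundle that avoids these $n-1$ goods.

These results do not cover the present model, where valuations are not subadditive over fractions of a good: two worthless halves can form a valuable whole.
What we add is the drawing of the MMS partitions on the line along which the knife moves.
A bundle that avoids the cuts keeps its portion of every good in one piece, so the behaviour of valuations within a good plays no role beyond monotonicity.

Non-linear valuations over homogeneous goods were also studied by \citet{CaragiannisGkPs22}, who looked for envy-free lotteries.
Constant MMS ratios are possible in the special case where each agent regards each good as either linear or indivisible~\citep{BeiLiLu25,Feige26}.

\section{Preliminaries}
\label{sec:prelim}

We work in the model of \citet{AzizHeLu26}.
The agents are $N = [n] = \{1, \dots, n\}$ and the goods are $M = \{g_1, \dots, g_m\}$.
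Agent~$i$ has value $v_i(g, p) \ge 0$ for a fraction $p \in [0,1]$ of good~$g$, where $v_i(g, \cdot)$ is non-decreasing and $v_i(g, 0) = 0$.
No continuity is assumed.
A \emph{bundle} is a vector $\mathbf{x} \in [0,1]^m$, and its value is $v_i(\mathbf{x}) \coloneqq \sum_{j \in [m]} v_i(g_j, x_j)$.
An \emph{$n$-partition} is a list of $n$ bundles that sum to $(1, \dots, 1)$.
An \emph{allocation} is an $n$-partition $(A_1, \dots, A_n)$ in which $A_i$ goes to agent~$i$.

We identify good~$g_j$ with the interval $(j-1, j]$, so that the goods together form the line $(0, m]$.
A finite union of intervals $X \subseteq (0, m]$ stands for the bundle whose $j$-th coordinate is the length of $X \cap (j-1, j]$, and $v_i(X)$ denotes the value of that bundle.
We need only two properties of the valuations, both immediate from the definitions (the second even holds with equality):
\begin{enumerate}[label=(P\arabic*)]
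\item\label{P:mono} $0 = v_i(\emptyset) \le v_i(X) \le v_i(Y)$ whenever $X \subseteq Y$;
\item\label{P:add} $v_i(X \cup Y) \le v_i(X) + v_i(Y)$ whenever no good meets both $X$ and $Y$.
\end{enumerate}

\section{Maximin Share Guarantee}

We begin with the fairness notion.

\begin{definition}[$\alpha$-MMS]
\label{def:MMS}
The \emph{maximin share} of agent~$i$ is
\[
\MMS_i \coloneqq \max_{(P_1, \dots, P_n)} \; \min_{k \in [n]} v_i(P_k),
\]
where $(P_1, \dots, P_n)$ ranges over the $n$-partitions.
A maximizer is an \emph{MMS partition} of agent~$i$.
An allocation is \emph{$\alpha$-MMS} if $v_i(A_i) \ge \alpha \cdot \MMS_i$ for all $i \in N$.
\end{definition}

This is the definition of \citet{AzizHeLu26}, and it presumes that the maximum exists.
Section~\ref{sec:sup} shows that the guarantee holds without this presumption as well.

\subsection{Any Number of Agents}

We first recall the upper bound, which serves only to show that our ratio is optimal.

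\begin{theorem}[{\citealp[Theorem~3.3]{AzizHeLu26}}]
\label{thm:upper}
For every~$n$, some instance with $n$ agents and one-breakpoint piecewise-constant valuations has no $\alpha$-MMS allocation with $\alpha > \frac1n$.
\end{theorem}

Their instance has $n$ goods.
Agent~$1$ gains $\frac1n$ from each good of which she holds a fraction of at least~$\frac1n$, and every other agent gains~$1$ from each good that she holds entirely.
All maximin shares equal~$1$.
If agents $2, \dots, n$ have positive value, at most one good is left for agent~$1$.

We now describe the algorithm.
Each agent \emph{draws} an MMS partition $(P_1, \dots, P_n)$ on the line as follows.
She splits every good into consecutive intervals of the form $(a, b]$, one for each bundle $P_k$ that has a positive fraction of the good, with length equal to that fraction.
We call these intervals her \emph{segments}.
Her bundles thus become $n$ pairwise disjoint subsets of $(0, m]$, each having at most one segment in each good.

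A \emph{mark} is an endpoint of a segment of any agent.
There are finitely many marks, and $m$ is one of them.
Algorithm~\ref{alg:knife} moves a knife through the marks.

\begin{algorithm}[ht]
\caption{$\frac1n$-MMS Allocation by a Moving Knife}
\label{alg:knife}
\DontPrintSemicolon
\KwIn{Agents $N = [n]$ and goods $M$.}
\KwOut{A $\frac1n$-MMS allocation.}
Let every agent draw an MMS partition, and set $R \gets N$ and $z_0 \gets 0$.\;
\For{$t = 1, \dots, n$}{
$z_t \gets$ the smallest mark $z \ge z_{t-1}$ such that $v_i\big((z_{t-1}, z]\big) \ge \frac{\MMS_i}{n}$ for some $i \in R$.\;
Give $(z_{t-1}, z_t]$ to one such agent and remove her from $R$.\;
}
Add $(z_n, m]$ to the bundle of the last agent served.\;
\end{algorithm}

\begin{theorem}
\label{thm:main}
For $n$ agents whose valuations are non-decreasing in each good and additive across goods, Algorithm~\ref{alg:knife} returns a $\frac1n$-MMS allocation.
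\end{theorem}

\begin{proof}
Every agent who is served gets at least $\frac1n$ of her maximin share, so it suffices to show that each round finds a suitable mark.
Suppose that round $t \le n$ is the first to fail, and fix an agent~$i$ who is still in~$R$.
The \emph{cuts} $z_1, \dots, z_{t-1}$ split the line into the pieces $I_s \coloneqq (z_{s-1}, z_s]$ for $s < t$ and $I_t \coloneqq (z_{t-1}, m]$.

Agent~$i$ drew $n$ disjoint bundles and there are fewer than $n$ cuts, so one of her bundles, say~$P$, contains no cut.
Each segment of~$P$ therefore lies within a single piece.
Since $P$ has at most one segment in each good, no good meets two of the sets $P \cap I_s$, and \ref{P:add} gives
\begin{equation}
\label{eq:sum}
v_i(P) \le \sum_{s=1}^{t} v_i(P \cap I_s).
\end{equation}

Every term of this sum is less than $\frac{\MMS_i}{n}$.
Indeed, since $m$ is a mark and round~$t$ fails, \ref{P:mono} gives $0 \le v_i(P \cap I_t) \le v_i(I_t) < \frac{\MMS_i}{n}$.
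This settles the last term and every term equal to zero.
For any other~$s$, the set $P \cap I_s$ is a non-empty union of segments, so its rightmost point~$b$ is a mark.
We have $b < z_s$ because $z_s \notin P$.
Thus the knife passed~$b$ in round~$s$ while agent~$i$ was in~$R$, and
\[
v_i(P \cap I_s) \le v_i\big((z_{s-1}, b]\big) < \frac{\MMS_i}{n}.
\]
As $t \le n$, we get $v_i(P) < \MMS_i$, although $P$ belongs to an MMS partition of agent~$i$.
This is a contradiction.
\end{proof}

By Theorem~\ref{thm:upper}, the ratio is optimal for every~$n$.
Moreover, each agent receives a single interval, so at most $n-1$ goods are divided.

The proof never uses that the cuts are marks, only that the knife does not pass a mark at which it could have stopped.
If every $v_i(g, \cdot)$ is right-continuous, we may therefore let $z$ range over all of $[z_{t-1}, m]$, since a smallest suitable point then exists whenever a suitable point does.
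In this form the algorithm needs only the numbers $\MMS_i$, and the partitions appear only in the analysis.

\subsection{Unattained Maximin Shares}
\label{sec:sup}

This subsection goes beyond Definition~\ref{def:MMS} and is not needed for the theorem of \citet{AzizHeLu26}.
For discontinuous valuations, the maximum in the definition may fail to exist.\footnote{Let $n = m = 2$. Let $v_i(g_1, p)$ be $p$ for $p \le \frac12$ and $2$ for $p > \frac12$, and let $g_2$ be worth $1$ when whole and $0$ otherwise. The value of the worse bundle can approach $\frac32$ but cannot reach it.}
Nothing is lost if it is replaced by a supremum.

\begin{proposition}
\label{prop:sup}
For the valuations of Theorem~\ref{thm:main}, a $\frac1n$-MMS allocation also exists when $\MMS_i$ is defined as a supremum.
\end{proposition}

\begin{proof}
In round~$t$, call a point $z \in [z_{t-1}, m]$ \emph{suitable} if $v_i((z_{t-1}, z]) \ge \frac{\MMS_i}{n}$ for some $i \in R$.
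Run the algorithm without marks, cutting at the smallest suitable point for as long as there is one.
If all $n$ rounds succeed, we are done.
Otherwise, let $r$ be the first round with no smallest suitable point.
By \ref{P:mono}, the unsuitable points of this round form a closed interval $[z_{r-1}, y]$, and
\[
\gamma_i \coloneqq \frac{\MMS_i}{n} - v_i\big((z_{r-1}, y]\big) > 0 \qquad \text{for all } i \in R.
\]
Let each $i \in R$ draw an $n$-partition whose bundles are all worth more than $\MMS_i - \gamma_i$ to her.
Run rounds $r, \dots, n$ with the resulting marks.

Suppose that round $t \ge r$ fails, and choose $i$, $I_1, \dots, I_t$ and~$P$ as in the proof of Theorem~\ref{thm:main}.
Inequality~\eqref{eq:sum} holds as before.
Also as before, each non-empty set $P \cap I_s$ lies in $(z_{s-1}, b]$ for some point~$b$ that is unsuitable in round~$s$: its rightmost point if $s < t$, and $m$ if $s = t$.
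Hence every term of~\eqref{eq:sum} is less than $\frac{\MMS_i}{n}$.
In addition, $P \cap I_r \subseteq (z_{r-1}, y]$, so the $r$-th term is at most $\frac{\MMS_i}{n} - \gamma_i$.
It follows that $v_i(P) \le \MMS_i - \gamma_i$, contrary to the choice of the partition.
\end{proof}

\section{Discussion}

We have shown that a moving knife attains the optimal MMS ratio $\frac1n$ for valuations that are non-decreasing in each good and additive across goods.

\citet{AzizHeLu26} suggested relaxing additivity in order to capture substitutes and complements.
Our proofs use only \ref{P:mono} and \ref{P:add}, so they already allow substitutes.
The guarantee holds for all coordinatewise non-decreasing $v_i \colon [0,1]^m \to \mathbb{R}_{\ge 0}$ with $v_i(\mathbf{0}) = 0$ that satisfy $v_i(\mathbf{x} + \mathbf{y}) \le v_i(\mathbf{x}) + v_i(\mathbf{y})$ whenever $\mathbf{x}$ and $\mathbf{y}$ have disjoint supports.
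With unrestricted complements, a standard example rules out every positive ratio: arrange four goods in a $2 \times 2$ grid, and let one agent need an entire row and the other an entire column.
It would be interesting to determine the optimal ratio when complementarities are present but limited.

\end{document}
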